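# On the sharp extinction condition for stochastic SIS processes on hypergraphs with three-body interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an SIS process on a hypergraph, a node can be infected by one neighbor through an edge, or jointly by two neighbors through a hyperedge on three distinct nodes. The mean-field equation of this process can be studied with Metzler tensors. In the purely three-body case, its healthy state is known to be globally stable if the Perron-H-eigenvalue $\lambda(C-\hat D)$ is negative, where $C$ contains the infection rates and $\hat D$ the recovery rates. In this paper, we determine how far conditions of this kind can be relaxed for the underlying Markov process. We first bound the time during which two nodes are infected together. This bound yields an extinction criterion based on the harmonic mean, which implies that $\lambda(C-2\hat D)<0$ suffices. Next, we construct directed weighted hypergraphs with two recovery rates, showing that both the criterion and the constant $2$ are optimal. The optimal constant for the mean-field equation is $4$. Finally, we construct undirected unweighted hypergraphs on which the process survives for a superpolynomial time at an infection rate polynomially below the mean-field threshold.

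**Index Terms.** Hypergraphs, Higher-order interactions, SIS process, H-eigenvalues, Extinction time, Correlation inequalities

## I. Introduction

For the SIS process on a graph, stability of the mean-field equation is a reliable certificate of extinction. The states of the nodes are positively correlated, so the equation bounds the infection probabilities from above [1]. Moreover, the eigenvalue condition for its stability implies that the Markov process dies out quickly [2].

Group-wise contagion leads to the simplicial SIS model [3], whose mean-field equation is analyzed in [4]. Cui, Zhang, Jardón-Kojakhmetov and Cao [5] study this equation with their theory of Metzler tensors. With the infection parameters absorbed into the weights, their Corollaries 2 and 3 give global stability of the healthy state under, respectively,

$$
\lambda(C-\hat D)<0 \qquad\text{and}\qquad \gamma_i>\sum_j a_{ij}+\sum_{j,k}c_{ijk}\quad\text{for all } i. \tag{1}
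$$

The first condition concerns uniform hypergraphs, and the second also allows pairwise edges.

On a hypergraph, however, positive correlation can help the infection, because a hyperedge transmits only when two nodes are infected together. Higham and de Kergorlay [6] point out that a mean-field equation may therefore underestimate collective contagion. They obtain extinction conditions for the Markov process by bounding its infection rates by linear functions [6], [7]. Finite-time mean-field errors are studied in [8]. To our knowledge, it has not been determined how much (1) can be relaxed while still guaranteeing fast extinction of the Markov process.

This paper makes three contributions. Firstly, we prove an extinction criterion for arbitrary networks of edges and three-node hyperedges. It tolerates at least twice the three-body rates allowed by (1) or by the linearization in [6], [7]. Secondly, we show that the criterion is optimal over directed weighted hypergraphs with node-dependent recovery rates. Lowering the contribution of a hyperedge at even one pair of node weights admits networks with exponentially long survival. Thirdly, we show that no constant safety factor turns mean-field stability into a certificate of fast extinction, even on undirected unweighted hypergraphs with equal recovery rates.

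*Notation:* Vector inequalities are component-wise, and $\mathbf 1$ is the all-one vector. For a tensor $C$ of order three, $(Cx^2)_i=\sum_{j,k}c_{ijk}x_jx_k$. We write $\gamma_*=\min_i\gamma_i$ and $d_i=\sum_{j,k}c_{ijk}$. Half the harmonic mean of $v,v'>0$ is denoted by

$$
h(v,v')=\frac{vv'}{v+v'}.
$$

This function is increasing in both arguments and homogeneous of degree one.

## II. Preliminaries on tensors and SIS processes

A network on $n$ nodes consists of recovery rates $\gamma_i$, a matrix $A=[a_{ij}]$ and a tensor $C=[c_{ijk}]$. The entry $c_{ijk}$ measures the joint influence of $j$ and $k$ on $i$. The following is assumed throughout.

**Assumption 1.** All $\gamma_i$ are positive, $A$ and $C$ are nonnegative, and every entry with a repeated index is zero.

The *SIS process* is the continuous-time Markov chain $X(t)\in\{0,1\}^n$ in which an infected node $i$ recovers at rate $\gamma_i$, and a susceptible node $i$ is infected at rate

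$$
\Lambda_i(X)=\sum_j a_{ij}X_j+\sum_{j,k}c_{ijk}X_jX_k .
$$

For this chain, excluding repeated indices loses nothing. An entry $c_{ijj}$ acts as a pairwise edge and must be counted in $a_{ij}$, while terms containing $X_i$ have no effect.

Since $\Lambda_i$ is increasing, the usual coupling shows that the process is monotone in its initial state and in the infection rates [9, Ch. III]. We therefore always take the worst case $X(0)=\mathbf 1$, for which $\mathbb E X_i(t)$ is nonincreasing. The *extinction time* is $\tau=\inf\{t:X(t)=\mathbf 0\}$.

The mean-field equation studied in [4], [5] is

$$
\dot x_i=-\gamma_ix_i+(1-x_i)\Lambda_i(x),\qquad x\in[0,1]^n. \tag{2}
$$

Let $\hat D$ be the diagonal tensor with entries $\gamma_i$. We call $C$ *strongly connected* if the digraph with an arc $j\to i$ whenever $\sum_k(c_{ijk}+c_{ikj})>0$ is strongly connected. In this case, for each real $s$, there are a vector $\delta>\mathbf 0$ and a unique number $\lambda=\lambda(C-s\hat D)$ such that

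$$
(C\delta^2)_i=(s\gamma_i+\lambda)\delta_i^2\quad\text{for all }i. \tag{3}
$$

This is the Perron–Frobenius theorem for weakly irreducible tensors [10], applied after adding a multiple of the identity as in [5]. Evaluating (3) at a largest entry of $\delta$ gives

$$
\lambda(C-s\hat D)\le \max_i\,(d_i-s\gamma_i). \tag{4}
$$

## III. An inequality for the joint infection of two nodes

In this section, we fix $T>0$ and $0\le\kappa<\gamma_*$. For a bounded process $Z$, let

$$
\langle Z\rangle=\mathbb E\int_0^Te^{\kappa t}Z(t)\,dt .
$$

We put

$$
u_i=\Lambda_i(X)/\gamma_i,\qquad b_i=\langle X_i\rangle+\langle u_iX_i\rangle>0 .
$$

The second term of $b_i$ is the infection pressure wasted on node $i$ while it is already infected. We show that two nodes cannot be kept infected together without such waste.

Fix distinct nodes $j$ and $k$. A *lead period of $k$* begins whenever $(X_j,X_k)=(0,1)$ and no lead period of $k$ is in progress. It ends at the next recovery of $k$. Let $L_k(t)$ be the indicator of these periods, and define $L_j$ by exchanging the two nodes.

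**Lemma 1.** For every $r\ge0$,

$$
\langle u_jX_j\rangle\ \ge\ 2r\langle L_kX_j\rangle-r^2\langle X_k(1-X_j)\rangle .
$$

*Proof.* Let $\Phi=u_jX_j-2rX_j+r^2(1-X_j)$. Since $L_k\le1$ and $L_k(1-X_j)=X_k(1-X_j)$, it suffices to prove $\langle L_k\Phi\rangle\ge0$. The lead periods of $k$ are disjoint and begin at stopping times, so we treat them one at a time.

Condition on the history up to the beginning $\sigma<T$ of a period. Let $\tilde X$ be the chain started from $X(\sigma)$ in which $k$ never recovers. During the period, $X$ evolves as $\tilde X$, stopped at an independent exponential time of rate $\gamma_k$. Hence the period contributes

$$
e^{\kappa\sigma}\int_0^{T-\sigma}e^{-(\gamma_k-\kappa)t}\,\mathbb E\,\Phi(\tilde X(t))\,dt. \tag{5}
$$

Define the functions of time

$$
y=\mathbb E\tilde X_j,\qquad w=\mathbb E\big[u_j(\tilde X)\tilde X_j\big],\qquad f=\mathbb E\big[u_j(\tilde X)(1-\tilde X_j)\big].
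$$

Then $y(0)=0$ and $\dot y=\gamma_j(f-y)$. Also $y<1$, because all rates are bounded.

The chain $\tilde X$ is monotone and starts from a deterministic state. Harris' inequality (Lemma 3 in the Appendix) therefore gives $w\ge(w+f)y$. With $\psi(y)=-y-\log(1-y)\ge0$, we obtain

$$
w\ge\frac{y}{1-y}f=\frac{y^2}{1-y}+\frac1{\gamma_j}\frac{d}{dt}\psi(y).
$$

Consequently,

$$
\mathbb E\,\Phi(\tilde X)\ge\frac{\big(y-r(1-y)\big)^2}{1-y}+\frac1{\gamma_j}\frac d{dt}\psi(y)\ge\frac1{\gamma_j}\frac d{dt}\psi(y).
$$

Finally, for $\nu=\gamma_k-\kappa>0$ and $S=T-\sigma$, integration by parts and $\psi(y(0))=0$ give

$$
\int_0^Se^{-\nu t}\frac d{dt}\psi(y)\,dt=e^{-\nu S}\psi(y(S))+\nu\int_0^Se^{-\nu t}\psi(y)\,dt\ge0 .
$$

Thus (5) is nonnegative. Summing over the periods proves the lemma. ∎

**Theorem 1.** For any distinct nodes $j$ and $k$,

$$
\langle X_jX_k\rangle\le h(b_j,b_k)+\frac1{2\gamma_*}.
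$$

*Proof.* Write $P=\langle X_jX_k\rangle$. The time before either node first recovers contributes at most $1/(\gamma_j+\gamma_k-\kappa)\le1/\gamma_*$ to $P$. Afterwards, the pair can enter the state $(1,1)$ only from $(0,1)$ or $(1,0)$. A lead period is then in progress for as long as both nodes remain infected. Therefore,

$$
\langle L_kX_j\rangle+\langle L_jX_k\rangle\ge P-1/\gamma_* . \tag{6}
$$

Take $\alpha,\alpha'>0$ with $\alpha+\alpha'=1$. Lemma 1 with $r=\alpha'/\alpha$, and its counterpart with the nodes exchanged, give

$$
\begin{aligned}
\alpha^2b_j&\ge\alpha^2\langle X_j\rangle+2\alpha\alpha'\langle L_kX_j\rangle-\alpha'^2\big(\langle X_k\rangle-P\big),\\
\alpha'^2b_k&\ge\alpha'^2\langle X_k\rangle+2\alpha\alpha'\langle L_jX_k\rangle-\alpha^2\big(\langle X_j\rangle-P\big).
\end{aligned}
$$

Adding these inequalities and using (6), we get

$$
\alpha^2b_j+\alpha'^2b_k\ge(\alpha+\alpha')^2P-\frac{2\alpha\alpha'}{\gamma_*}\ge P-\frac1{2\gamma_*}.
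$$

For $\alpha=b_k/(b_j+b_k)$, the left-hand side equals $h(b_j,b_k)$. ∎

## IV. Extinction on uniform and non-uniform hypergraphs

Theorem 1 closes the equations for the infection probabilities without any independence assumption.

**Theorem 2.** Suppose that there are $v>\mathbf 0$ and $\mu>0$ such that

$$
\sum_ja_{ij}v_j+\sum_{j,k}c_{ijk}\,h(v_j,v_k)\le(\gamma_i-\mu)v_i\quad\text{for all }i. \tag{7}
$$

Let $H=\|v\|_1\max_i\big(1+d_i/(2\gamma_*)\big)/v_i$. Then, for every $T>0$,

$$
\mathbb P(\tau>T)\le\frac{H}{e^{\mu T/2}-1},\qquad\text{and}\qquad \mathbb E\tau\le\frac2\mu\big(1+\log(1+H)\big).
$$

*Proof.* Condition (7) implies $\mu\le\gamma_*$, so we may take $\kappa=\mu/2$ in Section III. The forward equation reads

$$
\frac d{dt}\mathbb EX_i=\mathbb E\Lambda_i-\gamma_i\,\mathbb E\big[X_i(1+u_i)\big].
$$

Multiply it by $e^{\kappa t}$ and integrate over $[0,T]$. This gives

$$
\langle\Lambda_i\rangle-\gamma_ib_i=e^{\kappa T}\mathbb EX_i(T)-1-\kappa\langle X_i\rangle\ge-1-\kappa b_i .
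$$

By Theorem 1 and $\langle X_j\rangle\le b_j$,

$$
(\gamma_i-\kappa)b_i\le1+\frac{d_i}{2\gamma_*}+\sum_ja_{ij}b_j+\sum_{j,k}c_{ijk}h(b_j,b_k).
$$

We now use the max-ratio argument of [5]. Let $V=\max_ib_i/v_i$ be attained at $i$. Since $h$ is increasing and homogeneous, (7) bounds the two sums by $(\gamma_i-\mu)Vv_i$. Hence $\kappa Vv_i\le1+d_i/(2\gamma_*)$, and so $\kappa\sum_jb_j\le H$.

Since $\mathbb EX_j(t)$ is nonincreasing, $\kappa b_j\ge(e^{\kappa T}-1)\mathbb EX_j(T)$. The tail bound follows from $\mathbb P(\tau>T)\le\sum_j\mathbb EX_j(T)$. The bound on the mean follows from

$$
\int_0^\infty\min\Big\{1,\frac H{e^t-1}\Big\}dt=\log(1+H)+H\log(1+1/H)\le\log(1+H)+1. \qquad ∎
$$

**Corollary 1.** The conclusion of Theorem 2 holds, for suitable $v$ and $\mu$, in each of the following cases:

a) $A=0$, $C$ is strongly connected, and $\lambda(C-2\hat D)<0$;

b) $\gamma_i>\sum_ja_{ij}+\frac12\sum_{j,k}c_{ijk}$ for all $i$.

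*Proof.* For a), take $v_i=\delta_i^2$, with $\delta$ from (3) for $s=2$. Since $h(\delta_j^2,\delta_k^2)\le\delta_j\delta_k/2$, condition (7) holds with $\mu=-\lambda/2$. For b), take $v=\mathbf 1$. ∎

**Remark 1.** The linearization in [6], [7] replaces $X_jX_k$ by $(X_j+X_k)/2$. It leads to (7) with the arithmetic mean in place of $h$. The eigenvalue condition of [5] corresponds in the same way to the geometric mean. Since

$$
2h(v,v')\le\sqrt{vv'}\le\frac{v+v'}2,
$$

any network certified by either approach is still certified by Theorem 2 after all its three-body rates are doubled.

**Example 1.** Take any strongly connected network with $A=0$, $\gamma_i=1$ and $d_i=3/2$ for all $i$. Then $\lambda(C-\hat D)=1/2$, and both conditions in (1) fail. Theorem 2 applies with $v=\mathbf 1$ and $\mu=1/4$, and gives $\mathbb E\tau\le8\big(1+\log(1+7n/4)\big)$.

## V. Sharpness of the extinction condition

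In this section, we show that $h$ cannot be lowered anywhere. Long survival will follow from a comparison with a stationary chain.

**Lemma 2.** Let $Y$ be an irreducible chain on $\{0,1\}^n$ in which node $i$ recovers at rate $\gamma_i$ and is infected at rate $w_i(Y)$. Let $\pi$ be its stationary law, and let $K$ bound its total jump rate. Suppose that $G$ is a set of nonzero states such that $w_i(y)\le\Lambda_i(y)$ whenever $y\in G$ and $y_i=0$. Then

$$
\mathbb P(\tau\le T)\le(1+KT)\,\pi(G^c).
$$

*Proof.* Start $Y$ from $\pi$. If $Y\in G$ and $Y\le X$, then $w_i(Y)\le\Lambda_i(X)$ at every node that is susceptible in both chains. We can therefore couple the chains so that $Y\le X$ until $Y$ first lies outside $G$. The process $X$ cannot die out before that time.

In stationarity, the mean rate of jumps into $G^c$ equals the mean rate of jumps out of it, which is at most $K\pi(G^c)$. Thus $Y$ visits $G^c$ during $[0,T]$ with probability at most $(1+KT)\pi(G^c)$. ∎

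We now describe the networks. Fix $a\ge0$, $c>0$, $r>0$ and $\varepsilon\in(0,1)$. There are $N\ge2$ blocks, each with one hub and $m\ge2$ leaves, so $n=N(m+1)$. Hubs recover at rate $\eta$ and leaves at rate $1$. In a state $x$, let $\xi_p$ be the state of the hub of block $p$, and let $\ell_p$ be the number of its infected leaves. Put

$$
q_p=\xi_p\Big(a+c\frac{\ell_p}m\Big),\qquad
U_i=\frac a{n-1}\sum_{j\ne i}x_j+\frac c{(n-1)(n-2)}\sum_{\substack{j,k\ne i\\ j\ne k}}x_jx_k .
$$

For a node $i$ of block $p$, define

$$
\Lambda_i=
\begin{cases}
\eta\Big[\dfrac{1-\varepsilon}{N-1}\displaystyle\sum_{p'\ne p}q_{p'}+\varepsilon U_i\Big], & i\text{ is the hub},\\[4mm]
r\Big[(1-\varepsilon)\,\xi_p\Big(a+c\,\dfrac{\ell_p-x_i}{m-1}\Big)+\varepsilon U_i\Big], & i\text{ is a leaf}.
\end{cases} \tag{8}
$$

These rates satisfy Assumption 1, and the terms $U_i$ make $C$ strongly connected.

**Theorem 3.** Suppose that $(1-\varepsilon)\big(a+\frac{cr}{1+r}\big)>1$. Then there are $m$, $\eta\in(0,1)$ and $\zeta>0$, independent of $N$, such that the network (8) satisfies

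$$
\mathbb P(\tau\le e^{\zeta n})\le e^{-\zeta n}\quad\text{for all sufficiently large }N.
$$

*Proof.* Put $z=r/(1+r)$ and $R=(1-\varepsilon)(a+cz)>1$. Choose $z'\in(0,z)$ and $\theta\in(0,1)$ with $(1-\varepsilon)(a+cz')>1+\theta$, and let $\phi=\theta z'/2$.

We apply Lemma 2 to a chain $Y$ with independent blocks. Its hubs are infected at rate $\eta\theta$, and a susceptible leaf of block $p$ is infected at rate

$$
r(1-\varepsilon)\,\xi_p\Big(a+c\,\frac{\ell_p+1}m\Big).
$$

This chain is irreducible, and $\pi(\xi_p=1)=\theta/(1+\theta)$.

Firstly, we choose $m$. While a hub is infected, its number $\ell$ of infected leaves is a birth–death chain. With $\chi=(\ell+1)/m$, the stationary law $\pi_1$ of this birth–death chain satisfies

$$
\frac{\pi_1(\ell+1)}{\pi_1(\ell)}=\frac{m-\ell}{\ell+1}\,r(1-\varepsilon)(a+c\chi)\ge r(1-\varepsilon)(1-\chi)\Big(\frac a\chi+c\Big).
$$

The last expression decreases in $\chi$ and equals $R$ at $\chi=z$. Hence $\pi_1(\lfloor mz\rfloor-k)\le R^{-k}$ for $k\ge0$, and the mean of $\pi_1$ is at least

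$$
\lfloor mz\rfloor-\sum_{k\ge1}kR^{-k}\ \ge\ mz-1-\frac R{(R-1)^2}.
$$

Fix $m\ge1/(\varepsilon\phi^2)$ so large that this exceeds $mz'$.

Next, we choose $\eta$. In $Y$, the hub evolves independently of its leaves. Given that it is infected in stationarity, the time since its last infection is exponential with rate $\eta$. During that time, the leaves follow the fixed finite birth–death chain above. Thus the law of $\ell_p$ given $\xi_p=1$ tends to $\pi_1$ as $\eta\to0$. Fix $\eta$ so small that its mean exceeds $mz'$. Then

$$
(1-\varepsilon)\,\mathbb E_\pi q_p>\theta,\qquad
\mathbb E_\pi\frac{\xi_p+\ell_p}{m+1}\ge\mathbb E_\pi\frac{\xi_p\ell_p}m>\frac{\theta z'}{1+\theta}>\phi. \tag{9}
$$

Finally, let $G$ consist of the states with at least $\phi n+2$ infected nodes in which

$$
\frac{1-\varepsilon}{N-1}\sum_{p'\ne p}q_{p'}\ge\theta\quad\text{for every }p.
$$

The blocks are independent and identically distributed under $\pi$. By (9) and Hoeffding's inequality, $\pi(G^c)\le(N+1)e^{-\zeta'N}$ for some $\zeta'>0$ and all large $N$.

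On $G$, every hub has $\Lambda_i\ge\eta\theta$. Moreover, $\varepsilon U_i\ge\varepsilon c\phi^2\ge c/m$, so every susceptible leaf has

$$
\Lambda_i\ge r\Big[(1-\varepsilon)\,\xi_p\Big(a+c\frac{\ell_p}m\Big)+\frac cm\Big].
$$

This is at least its infection rate in $Y$. Lemma 2 applies with $K=O(N)$, and the claim follows for small $\zeta$. ∎

To state the optimality of (7), let $g:(0,\infty)^2\to[0,\infty)$ be any symmetric function. Consider sequences of networks with $n\to\infty$ that satisfy (7) with $g$ in place of $h$, where $\mu>0$ is fixed and $d_i$, $v_i$, $1/v_i$ are uniformly bounded. We call $g$ *valid* if $\mathbb E\tau=O(\log n)$ along every such sequence.

**Corollary 2.** A function $g$ is valid if and only if $g\ge h$ everywhere. If $g<h$ at some point, then one such sequence has $\mathbb E\tau\ge e^{\Omega(n)}$.

*Proof.* If $g\ge h$, Theorem 2 applies with $H=O(n)$.

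Now suppose that $g(v_H,v_L)<h(v_H,v_L)$, and choose $c>0$ with

$$
c\,g(v_H,v_L)<v_H<c\,h(v_H,v_L).
$$

Use (8) with $a=0$ and $r=v_L/v_H$. Give weight $v_H$ to the hubs and $v_L$ to the leaves. The right inequality says that $cr/(1+r)>1$, so Theorem 3 applies for small $\varepsilon$.

Let $\bar g$ be the maximum of $g$ on $\{v_H,v_L\}^2$. At every node,

$$
\sum_{j,k}c_{ijk}\,g(v_j,v_k)\le\gamma_iv_i\cdot\frac c{v_H}\big[(1-\varepsilon)g(v_H,v_L)+\varepsilon\bar g\big].
$$

For small $\varepsilon$, the factor multiplying $\gamma_iv_i$ is less than one. Since $\gamma_i\ge\eta$, the required margin $\mu>0$ is independent of $N$. ∎

**Corollary 3.** Both parts of Corollary 1 are sharp. Exponentially long survival, in the sense of Theorem 3, occurs in each of the following classes:

a) for any $s>2$, strongly connected networks with $A=0$ and with $\lambda(C-s\hat D)$ negative and bounded away from zero;

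b) for any $a\ge0$ and $c>0$ with $a+c/2>1$, networks with $\sum_ja_{ij}=a\gamma_i$ and $d_i=c\gamma_i$ for all $i$.

*Proof.* For b), take $r=1$ and small $\varepsilon$ in Theorem 3. For a), take in addition $a=0$ and $2<c<s$. Then (4) gives $\lambda(C-s\hat D)\le-(s-c)\eta$. ∎

**Remark 2.** Hubs with many leaves are a familiar cause of long survival on graphs [11], where the leaves keep reinfecting their hub. In (8), their role is to create correlation. A hub is infected only with small probability, but its leaves are active mainly while it is. A hub and a leaf are therefore infected together with probability of the order of the prevalence, whereas (2) assigns them the order of its square.

## VI. Application to the mean-field SIS model

We first determine the best constant for (2). The value $4$ is classical for the scalar equation $\dot x=-x+cx^2(1-x)$, see [12], and it extends directly to tensors.

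**Proposition 1.** Let $A=0$ and let $C$ be strongly connected. If $\lambda(C-4\hat D)<0$, then the healthy state of (2) is globally asymptotically stable. The constant $4$ cannot be increased.

*Proof.* By Lemma 4 in the Appendix, it suffices to exclude an equilibrium $x\ne\mathbf 0$. Take $\delta$ from (3) with $s=4$, and let $i$ maximize $x_i/\delta_i$. Then

$$
(Cx^2)_i\le(x_i/\delta_i)^2(C\delta^2)_i<4\gamma_ix_i^2 .
$$

Since $1-x_i\le1/(4x_i)$, we get $\dot x_i<0$, a contradiction.

If $d_i=4\gamma_i$ for all $i$, then $\mathbf 1/2$ is an equilibrium, while (4) gives $\lambda(C-s\hat D)<0$ for every $s>4$. ∎

**Example 2.** Take (8) with $a=0$, $c=3$, $r=1$ and $\varepsilon=1/4$, and choose $m$ and $\eta$ by Theorem 3. Every solution of (2) converges to the healthy state, but the Markov process survives for a time exponential in $n$.

This discrepancy can be unbounded, even without directions, weights or unequal recovery rates. On an undirected 3-uniform hypergraph, let $\gamma_i=1$, and let each hyperedge with two infected nodes infect the third at rate $\beta$.

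Take $M$ groups of nodes. Each group consists of $m$ *core pairs* and $M^2m$ *outer pairs*, all disjoint, so $n=2Mm+2M^3m$. The hyperedges are of two kinds:

- an outer pair together with any core node of any group;
- a core pair together with any outer node of the same group.

**Theorem 4.** Let $M\ge216$ and $m\ge1$. On this hypergraph, the following hold.

a) If $\beta\le1/(4Mm)$, the healthy state of (2) is globally asymptotically stable.

b) If $\beta\ge6/(M^{4/3}m)$, then $\mathbb P(\tau\le T)\le(1+nT)(M+1)e^{-m/32}$ for all $T>0$.

In particular, for $m=M\to\infty$, the process survives for a time $\exp(\Omega(n^{1/4}))$, with probability tending to one, at an infection rate that is a factor $\Omega(n^{1/12})$ below the threshold for global stability of (2).

*Proof.* a) Let $x_c$ and $x_o$ be the largest core and outer entries of an equilibrium. Since $x_i\le\Lambda_i(x)$ and $x_c\le1$,

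$$
x_o\le2\beta Mm\,x_o+\beta m\,x_c^2,\qquad
x_c\le\beta M^3m\,x_o^2+2\beta M^2m\,x_cx_o .
$$

The first inequality gives $x_o\le x_c^2/(2M)$. The second then gives $x_c\le x_c^4/16+x_c^3/4$. Hence $x=\mathbf 0$, and Lemma 4 applies.

b) By monotonicity, we may take $\beta=6/(M^{4/3}m)$. Put $\omega_0=\beta m/8$ and $\omega_1=\beta Mm/4$, so that $\omega_0\le\omega_1\le1/4$. In the comparison chain $Y$, each core node is infected at rate $1$. An outer node with partner $i'$ is infected at rate $\omega_0+\omega_1Y_{i'}$. Distinct pairs evolve independently.

Call a pair *full* if both its nodes are infected. Let $G$ be the set of states with at least $m/8$ full core pairs in each group and at least $1/\beta$ full outer pairs in total. On $G$, every core node has $\Lambda_i\ge1$. At least $Mm/4$ core nodes are infected, so every outer node has $\Lambda_i\ge\omega_0+\omega_1y_{i'}$. Thus Lemma 2 applies with $K=n$.

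Under $\pi$, a core pair is full with probability $1/4$. An outer pair has zero, one or two infected nodes with probabilities proportional to

$$
1,\qquad2\omega_0,\qquad\omega_0(\omega_0+\omega_1).
$$

These weights sum to less than $2$. The expected number of full outer pairs is therefore at least

$$
M^3m\,\frac{\omega_0\omega_1}2=\frac{\beta^2M^4m^3}{64}=\frac{216}{64\beta}>\frac2\beta .
$$

A binomial variable $S$ satisfies the Chernoff bound $\mathbb P(S<\mathbb ES/2)\le e^{-\mathbb ES/8}$. Consequently,

$$
\pi(G^c)\le Me^{-m/32}+e^{-1/(4\beta)}\le(M+1)e^{-m/32},
$$

which proves b).

For the last statement, the ratio of the two rates is $M^{1/3}/24$, and $n=\Theta(M^4)$ when $m=M$. Take $T=e^{M/64}$. ∎

## VII. Further discussion

### A. Restricted classes of networks

Corollaries 2 and 3 are worst-case statements. They do not make (7) necessary for a particular network. Their proofs use directed hyperedges and slowly recovering hubs, and we do not know whether the constant $2$ remains optimal for undirected hypergraphs or for equal recovery rates. Theorem 2 applies in these classes, and Theorem 4 shows that a mean-field test cannot replace it there.

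### B. Larger hyperedges

Theorem 1 uses only constant recovery rates and increasing infection rates. It therefore remains true in the presence of larger hyperedges, but it controls only two nodes at a time. For a hyperedge that needs $p$ infected nodes, the natural candidate to replace $h$ is $(1/v_1+\dots+1/v_p)^{-1}$. We have not proved its validity for $p\ge3$.

## VIII. Conclusions

For SIS processes with pairwise and three-body interactions, half the harmonic mean is the smallest function that makes the weighted condition (7) a valid extinction criterion on all networks. As a consequence, the conditions of [5] certify extinction of the Markov process and can be relaxed by a factor of exactly $2$ in the three-body rates. For the mean-field equation, the eigenvalue condition can be relaxed by exactly $4$, but mean-field stability alone does not ensure fast extinction. The optimal constants for undirected networks and for larger hyperedges remain open.

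## Appendix

**Lemma 3** (Harris [13]; see also [9, Ch. II]). Let $Z$ be a stochastically monotone continuous-time Markov chain on a finite partially ordered set, which jumps only between comparable states. If $Z(0)$ is deterministic, then for all $t\ge0$ and all increasing functions $f$ and $g$,

$$
\mathbb E\big[f(Z(t))\,g(Z(t))\big]\ge\mathbb Ef(Z(t))\;\mathbb Eg(Z(t)).
$$

**Lemma 4.** If the origin is the only equilibrium of (2) in $[0,1]^n$, then it is globally asymptotically stable in $[0,1]^n$.

*Proof.* System (2) is cooperative and leaves $[0,1]^n$ invariant. By the comparison principle [14, Ch. 3], the solution $\bar x(t)$ starting from $\mathbf 1$ is nonincreasing and bounds every other solution from above. Its limit is an equilibrium, hence the origin. Since $\bar x_i(t)\ge e^{-\gamma_it}>0$, the boxes $[\mathbf 0,\bar x(t)]$ are positively invariant neighborhoods of the origin in $[0,1]^n$ that shrink to it. This proves both attraction and stability. ∎
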